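# Nearly Invariant Subspaces of Large Non-Symmetric Matrices and the Number of Products Needed to Find Them

Claude

*Autonomous unpublished manuscript*

## Section 1. Introduction

When a symmetric matrix $A$ is available only through matrix-vector products, the cost of finding an approximate eigenvector is well understood. Kuczyński [13] showed that $m$ products yield a unit vector with residual $O(\|A\|/m)$, however the eigenvalues are spaced. Much less is known when $A$ is not symmetric and many vectors are wanted. The standard estimates for Arnoldi's method [2, 17] depend on the separation of the wanted eigenvalues from the rest, and on the conditioning of the eigenvectors or on pseudospectra. Chen and Urschel [5] obtain estimates which need no separation, but these concern the numerical range and do not produce a subspace.

In [19], Vandergraft recast a method of Erdelyi [10] as a search for a nearly invariant subspace $H$. If $P$ is the orthogonal projection onto $H$, he measured success by the variation

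$$V_A(H)=\|(I-P)AP\|_F .$$

This is the least Frobenius norm of a matrix $E$ for which $H$ is invariant under $A+E$. It is therefore the backward error of the partial Schur decomposition determined by $H$. His convergence theorem for this method treats symmetric matrices, with a rate governed by $|\lambda_{p+1}/\lambda_p|$. The non-symmetric case was deferred.

In this paper, we ask how small the variation can be made with a given number of products. Let $A$ be any complex $n\times n$ matrix with $\|A\|\le1$ and $n\ge2$. For $1\le p\le n$ and $0<\varepsilon\le1$, we give a randomized method which, with probability at least $1-1/n$, finds a $p$-dimensional subspace with $V_A(H)\le\varepsilon$ after

$$O\!\left(\frac{\sqrt{p\log n}}{\varepsilon}+p\log n\,\log^2\frac{2p}{\varepsilon}\right) \tag{1.1}$$

products. Nothing is assumed about gaps, conditioning or Jordan structure, and $A^*$ is not used. We also prove a lower bound for all adaptive randomized methods. Together, the two results show that there are absolute constants $c,C$ such that, when $n\ge Cm^3$ and $p\le cm/(\log n\log^2m)$, the best variation which can be guaranteed with $m$ products with $A$ has the exact order

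$$\frac{\sqrt{p\log n}}{m}. \tag{1.2}$$

In this range, the root mean square residual $V_A(H)/\sqrt p$ does not deteriorate as $p$ grows. Thus nearly $m$ approximate Schur vectors cost no more, in the worst case, than a single one of the same accuracy. Products with $A^*$ could improve (1.2) by at most a factor of order $\sqrt{\log n}$.

One might expect a worse answer, since $m$ points spread over a plane region resolve it only to within $m^{-1/2}$. However, the eigenvalues which a Krylov subspace resolves are governed by harmonic measure. By the theorems of Makarov [15] and of Jones and Wolff [12], harmonic measure in the plane is carried by a set of dimension at most one. We use a form of this fact at a single scale. Kuijlaars [14] used potential theory earlier to decide, asymptotically, which eigenvalues of a Hermitian matrix are found by the Lanczos method.

In Section 2, we identify the square of the variation with a curvature. This allows approximate eigenvectors which are almost dependent to be assembled into a nearly invariant subspace. In Section 3, harmonic measure is used to show that a Krylov subspace contains many such vectors. The method is given in Section 4, and the lower bounds in the last section.

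We work in exact complex arithmetic, regard dense matrix factorizations as exact, and make no attempt to obtain practical constants. The subspace is not required to belong to the eigenvalues of largest modulus, and the guarantee is a backward error in the Frobenius norm.

## Section 2. The Variation as a Curvature

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $D(z,R)$ for the closed disc with center $z$ and radius $R$. The letters $c,C$ denote positive absolute constants, which may change from line to line. If the columns of $X$ form a basis for $H$, then

$$V_A(H)=\|(I-P)AX(X^*X)^{-1/2}\|_F . \tag{2.1}$$

Our first lemma describes the effects of perturbation and deflation.

**Lemma 2.1.** For any matrix $M$, we have $V_A(H)\le V_M(H)+\|A-M\|_F$. If $A'$ is the compression of $A$ to $H_1^\perp$ and $H_2\subset H_1^\perp$, then

$$V_A(H_1\oplus H_2)^2\le V_A(H_1)^2+V_{A'}(H_2)^2 .$$

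*Proof:* The first assertion is the triangle inequality. If $P_1,P_2$ are the projections onto $H_1,H_2$, the left side of the second equals

$$\|(I-P_1-P_2)AP_1\|_F^2+\|(I-P_1-P_2)AP_2\|_F^2 .$$

The first term is at most $V_A(H_1)^2$, and the second equals $V_{A'}(H_2)^2$.

Formula (2.1) shows why vectors with small residuals need not span a nearly invariant subspace: the residuals may be divided by the smallest singular value of $X$. We will avoid this loss by moving the vectors along a complex curve. The identity behind the next lemma is the familiar formula for the curvature of a holomorphic subbundle (see, for example, [7]).

**Lemma 2.2.** Let $X(s)$ be a matrix with $r$ columns whose entries are polynomials in $s$. Suppose that, for $|s|\le T$, its $r$ singular values lie in $[e^{-b},e^b]$. Let $P(s)$ be the projection onto its range, and put

$$\theta(s)=\|(I-P(s))X'(s)(X(s)^*X(s))^{-1/2}\|_F^2 .$$

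If $s$ is drawn from $D(0,T)$ with the probability density

$$\frac{2}{\pi T^2}\log\frac{T}{|s|}, \tag{2.2}$$

then $\mathbb E\,\theta(s)\le4rb/T^2$.

*Proof:* Let $\phi=\log\det X^*X$. Then $\partial\phi/\partial s=\operatorname{tr}((X^*X)^{-1}X^*X')$, and a second differentiation gives

$$\frac{\partial^2\phi}{\partial s\,\partial\bar s}=\operatorname{tr}\big((X^*X)^{-1}X'^*(I-P)X'\big)=\theta .$$

By Green's formula,

$$\frac1{2\pi}\int_0^{2\pi}\phi(Te^{i\alpha})\,d\alpha-\phi(0)=\frac2\pi\iint_{|s|<T}\theta(s)\log\frac T{|s|}=T^2\,\mathbb E\,\theta .$$

Since $|\phi|\le2rb$, the lemma follows.

To apply this, we need a stronger property than a small residual.

**Definition 2.1.** Given a matrix $M$, a positive integer $k$ and a number $\rho>0$, a unit vector $X$ is *localized at $z$* if

$$\|(M-zI)^kX\|\le\rho^k .$$

In the following theorem, the condition number of the eigenvectors enters only through its logarithm.

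**Theorem 2.1.** Let $M=S\operatorname{diag}(\lambda_l)S^{-1}$ have order at most $n$, where

$$\|S\|\le1,\qquad\|S^{-1}\|\le\kappa,\qquad8\kappa\sqrt n\le e^{k/10}. \tag{2.3}$$

Let $X_1,\dots,X_r$ be localized at points $z_1,\dots,z_r$ which are pairwise more than $4\rho$ apart. Put $T=k/(20\rho)$ and

$$X_i(s)=\sum_{j=0}^{k-1}\frac{s^j}{j!}(M-z_iI)^jX_i . \tag{2.4}$$

For $|s|\le T$ these vectors span an $r$-dimensional subspace $H(s)$. If $s$ has the density (2.2), then with probability at least $1/2$,

$$V_M(H(s))\le27\rho\sqrt{r/k}. \tag{2.5}$$

*Proof:* Introduce the norm $|Y|=\|S^{-1}Y\|$, in which $M$ is normal, and note that $\|Y\|\le|Y|\le\kappa\|Y\|$. Note also that (2.3) forces $k>20$. Let $M_i=M-z_iI$, and let $\Pi_i$ be the spectral projection belonging to the eigenvalues in $D(z_i,2\rho)$.

We have $|X_i|\le\kappa$ and $|M_i^kX_i|\le\kappa\rho^k$. Hence, for $0\le j\le k$,

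$$|M_i^jX_i|\le\kappa\rho^j,\qquad|(I-\Pi_i)M_i^jX_i|\le\kappa2^{-k}(2\rho)^j .$$

The first inequality is Hölder's. The second holds because the eigenvalues removed by $\Pi_i$ are farther than $2\rho$ from $z_i$. Taking $j=0$ gives $|\Pi_iX_i|\ge1/2$. Thus each of the disjoint discs $D(z_i,2\rho)$ contains an eigenvalue, and $r\le n$. Summing over $j$, we obtain for $|s|\le T$

$$|X_i(s)|\le\kappa e^{k/20},\qquad|(I-\Pi_i)X_i(s)|\le\kappa2^{-k}e^{k/10}. \tag{2.6}$$

If $|w|\le k/10$, then

$$\Big|\sum_{j<k}\frac{w^j}{j!}\Big|\ge e^{-k/10}-e^{k/10}\Big(\frac e{10}\Big)^k\ge\tfrac12e^{-k/10}.$$

Applying this with $w=s(\lambda_l-z_i)$, for $\lambda_l\in D(z_i,2\rho)$, gives $|\Pi_iX_i(s)|\ge\frac14e^{-k/10}$. The vectors $\Pi_iX_i(s)$ are mutually orthogonal in the norm $|\cdot|$. So, if $X(s)=(X_1(s)\dots X_r(s))$ and $\|Z\|=1$, then (2.3) and (2.6) imply

$$|X(s)Z|\ge\tfrac14e^{-k/10}-\sqrt n\,\kappa2^{-k}e^{k/10}\ge\tfrac18e^{-k/10}.$$

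It follows that $\|X(s)Z\|\ge e^{-k/5}$. Also, $\|X(s)\|\le\sqrt n\,\kappa e^{k/20}\le e^{k/5}$. Lemma 2.2 therefore applies with $b=k/5$, and yields

$$\mathbb E\,\theta\le320\,r\rho^2/k. \tag{2.7}$$

It remains to compare $\theta$ with the variation. From (2.4),

$$MX_i(s)=z_iX_i(s)+X_i'(s)+\frac{s^{k-1}}{(k-1)!}M_i^kX_i .$$

The last term has norm at most $20\rho(e/20)^k\le\rho e^{-k}$, and the first term is annihilated by $I-P(s)$. Hence (2.1) gives

$$V_M(H(s))\le\theta(s)^{1/2}+\sqrt r\,\rho e^{-4k/5}.$$

By (2.7), we have $\theta\le640\,r\rho^2/k$ with probability at least $1/2$. Since $e^{-4k/5}\le k^{-1/2}$, this proves (2.5).

## Section 3. Estimates from Harmonic Measure

We next look for polynomials which will produce localized vectors. Throughout this section, $\Lambda$ is a finite non-empty subset of $D(0,2)$, and $0<\delta\le1$. Let

$$K=\bigcup_{\lambda\in\Lambda}D(\lambda,\delta),$$

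and let $\Omega$ be the unbounded component of its complement. Let $\mu$ be the equilibrium probability measure of $K$, let $\gamma\le3$ be its capacity, and put

$$g(t)=\int\log|t-\xi|\,d\mu(\xi)-\log\gamma .$$

We use the following standard facts [16, Chapters 3 and 4]. The function $g$ is continuous, subharmonic and non-negative. It vanishes on $K$, and is positive and harmonic in $\Omega$. The measure $\mu$ is carried by $\partial\Omega$, and is the harmonic measure of $\Omega$ at infinity. Observe also that every point of $\partial\Omega$ is at distance exactly $\delta$ from $\Lambda$.

The next lemma says that $\mu$ cannot be spread more thinly, on average, than arc length. The idea of integrating $\log|\nabla g|$ is taken from Carleson [4] and Jones and Wolff [12]. The proof is short because all of our discs have the same radius.

**Lemma 3.1.** The measure $\mu$ satisfies

$$\int\log\mu(D(\xi,8\delta))\,d\mu(\xi)\ge\log\frac\delta{30}. \tag{3.1}$$

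*Proof:* Let $t\in\Omega$, let $\lambda$ be a nearest point of $\Lambda$, and suppose that $|t-\lambda|=\delta+h$ with $0<h\le\delta$. Put $b=\mu(D(\lambda,6\delta))$. Since $g(\lambda)=0$, the mean of $g$ on the circle $|w-\lambda|=6\delta$ equals

$$\int\log^+\frac{6\delta}{|\xi-\lambda|}\,d\mu(\xi)\le b\log6 .$$

As $g$ is non-negative and subharmonic, the Poisson integral gives $g\le3b\log6$ on $D(\lambda,3\delta)$. The maximum principle in the annulus $\delta<|w-\lambda|<3\delta$ then gives

$$g(t)\le3b\log6\;\frac{\log(1+h/\delta)}{\log3}\le\frac{5bh}\delta .$$

Now $g$ is positive and harmonic in the open disc of radius $h$ about $t$. By Harnack's inequality, $|\nabla g(t)|\le2g(t)/h\le10b/\delta$. Consequently, for $\xi\in\partial\Omega$,

$$\limsup_{t\to\xi,\ t\in\Omega}|\nabla g(t)|\le\frac{10}\delta\,\mu(D(\xi,8\delta)). \tag{3.2}$$

In $\Omega$, $|\nabla g(t)|$ is the modulus of the analytic function $\int(t-\xi)^{-1}d\mu(\xi)$. Hence $\log|\nabla g|+g$ is subharmonic in $\Omega\cup\{\infty\}$, with the value $-\log\gamma$ at infinity. It is bounded above, and $g$ vanishes on $\partial\Omega$. The right side of (3.2) is upper semicontinuous, so the maximum principle yields

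$$-\log\gamma\le\int\log\Big(\frac{10}\delta\,\mu(D(\xi,8\delta))\Big)\,d\mu(\xi).$$

Since $\gamma\le3$, this proves (3.1).

Thus there are either a few discs of large measure, or many discs of measure at least of order $\delta$. The following theorem covers both cases.

**Theorem 3.1.** Let $J=\lceil\log_2(60/\delta)\rceil$. For some integer $j$ with $0\le j<J$, there are at least $2^j/J^2$ points $\lambda\in\Lambda$, pairwise more than $6\delta$ apart, for which

$$\mu(D(\lambda,9\delta))>2^{-j-1}.$$

*Proof:* The function $f(\xi)=J+\log_2\mu(D(\xi,8\delta))$ is at most $J$, and $\int f\,d\mu\ge1$ by Lemma 3.1. Hence the set where $f>0$ has measure at least $1/J$. This set is the union of the sets

$$E_j=\{\xi\in\partial\Omega:\ 2^{-j-1}<\mu(D(\xi,8\delta))\le2^{-j}\},\qquad0\le j<J,$$

so $\mu(E_j)\ge1/J^2$ for some $j$.

Choose a maximal family of points of $E_j$ which are pairwise more than $8\delta$ apart. The discs of radius $8\delta$ about them cover $E_j$, and each has measure at most $2^{-j}$. The family therefore has at least $2^j/J^2$ members. Replace each member by a point of $\Lambda$ at distance $\delta$ from it.

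A disc of measure $a$ can be isolated by a polynomial whose degree is proportional to $1/a$. To prove this, we use the following case of Hörmander's theorem [11, Theorem 4.4.2]. If $\varphi$ is subharmonic in the plane and $\iint|f|^2e^{-\varphi}<\infty$, then $\partial u/\partial\bar w=f$ has a solution with

$$\iint|u|^2e^{-\varphi}(1+|w|^2)^{-2}\le\iint|f|^2e^{-\varphi}. \tag{3.3}$$

**Theorem 3.2.** Let $\lambda\in\Lambda$, and suppose that $a=\mu(D(\lambda,9\delta))>0$. Let $|z-\lambda|\le\delta$, and let $k\ge2$ be an integer. There is a polynomial $q$ of degree less than $k/a$ such that $q(\lambda)=1$ and

$$|t-z|^k|q(t)|\le C\delta^{-2}(220\,\delta)^k,\qquad t\in\Lambda. \tag{3.4}$$

*Proof:* Let $\nu$ be the restriction of $\mu/a$ to $D(\lambda,9\delta)$, and put

$$\psi(w)=\frac ka\,g(w)-k\int\log|w-\xi|\,d\nu(\xi).$$

Up to a constant, $\psi$ is the potential of the restriction of $k\mu/a$ to the complement of this disc. It is therefore subharmonic, and $\psi(w)=(k/a-k)\log|w|+O(1)$ at infinity.

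Let $t\in\Lambda$ and $w\in D(t,\delta/2)$, so that $g(w)=0$. If $\xi$ is in the support of $\nu$, then $|t-\xi|\ge\delta$, and hence

$$|t-z|\le|t-\xi|+10\delta\le11|t-\xi|\le22|w-\xi| .$$

If $t=\lambda$, we also have $|w-\xi|\le10\delta$. Thus

$$|t-z|^ke^{\psi}\le22^k\ \text{ on }D(t,\delta/2),\qquad e^{-\psi}\le(10\delta)^k\ \text{ on }D(\lambda,\delta/2). \tag{3.5}$$

Choose a smooth function $\chi$ with $0\le\chi\le1$ and $|\nabla\chi|\le C/\delta$, which equals one on $D(\lambda,\delta/4)$ and vanishes outside $D(\lambda,\delta/2)$. Apply (3.3) with

$$f=\partial\chi/\partial\bar w,\qquad\varphi=2\psi+2\log|w-\lambda| .$$

By (3.5), the right side of (3.3) is at most $C\delta^{-2}(10\delta)^{2k}$. The function $q=\chi-u$ is entire. Since $e^{-\varphi}$ is not integrable near $\lambda$, we have $u(\lambda)=0$, and so $q(\lambda)=1$. For large $w$ we have $q=-u$, and (3.3) shows that $|q|^2|w|^{-2(k/a-k)-6}$ is integrable near infinity. Hence $q$ is a polynomial of degree less than $k/a-k+2\le k/a$.

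Finally, $q(t)$ is the mean of $\chi-u$ over $D(t,\delta/2)$. On this disc, $|w|\le3$ and $|w-\lambda|\le5$. By (3.3), (3.5) and the Schwarz inequality, the mean of $|t-z|^k|u|$ is at most $C\delta^{-2}(220\delta)^k$. The mean of $\chi$ is at most one, and it is zero unless $|t-z|\le2\delta$. This proves (3.4).

## Section 4. A Method for Finding Nearly Invariant Subspaces

Theorem 2.1 requires some control of the eigenvectors, which we obtain from a small random perturbation. This device was proposed by Davies [8] and analyzed by Banks, Kulkarni, Mukherjee and Srivastava [1]. Shah, Srivastava and Zeng [18] have combined it with a Krylov method for linear systems.

We need the following result [1, Theorem 1.5]. Let $A'$ have order $n'$ and norm at most one, let $G$ have independent standard complex Gaussian entries, and let $0<\tau\sqrt{n'}<1$. Then $A'+\tau G$ almost surely has distinct eigenvalues $\lambda_l$. If $\kappa_l$ are the norms of its spectral projections, then

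$$\mathbb E\sum_{|\lambda_l|<2}\kappa_l^2\le\frac{4n'}{\tau^2}. \tag{4.1}$$

Now let $\|A\|\le1$, $n\ge2$, $1\le p\le n$ and $0<\varepsilon\le1$. If $\varepsilon<\sqrt p/n$, we form the whole matrix with $n<\sqrt p/\varepsilon$ products, and take an invariant subspace from its Schur decomposition. Otherwise, we set

$$k=\lceil C_0\log n\rceil,\qquad\delta=\min\Big\{1,\ \frac{\varepsilon\sqrt{k/p}}{27000}\Big\},\qquad\rho=500\,\delta,\qquad J=\lceil\log_2(60/\delta)\rceil,$$

where $C_0$ is a sufficiently large absolute constant. Note that $\delta\ge1/(27000\,n)$. Let $\mathcal G$ be the set of points of the grid $\delta(\mathbb Z+i\mathbb Z)$ which lie in $D(0,3)$.

**Restarted Krylov Method:**

Start with $H=\{0\}$, and repeat the following cycle until $\dim H=p$.

1. Let $A'$ be the compression of $A$ to $H^\perp$. In this space, draw an independent standard complex Gaussian matrix $G$ and vector $Y$, and put $M=A'+n^{-5}G$.

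2. For $j=0,1,\dots,J-1$, let $\mathcal K$ be the span of $Y,MY,\dots,M^{d-1}Y$, where $d=2^{j+1}k$. Call $z\in\mathcal G$ *accepted* if $\mathcal K$ contains a unit vector localized at $z$. Choose a maximal family $z_1,\dots,z_r$ of accepted points which are pairwise more than $4\rho$ apart, together with localized vectors $X_1,\dots,X_r$. Go to step 3 as soon as
$$r\ge10^{-6}\,2^j/J^2. \tag{4.2}$$

3. If $r>p-\dim H$, discard vectors until equality holds. Draw $s$ from the density (2.2), with $T=k/(20\rho)$, until the vectors (2.4) are independent and satisfy (2.5). Make at most $\lceil4\log_2n\rceil$ draws.

4. Replace $H$ by $H\oplus H(s)$.

If step 2 or step 3 ends without success, the method stops and reports failure.

A product with $M$ costs one product with $A$. A cycle which ends at stage $j$ needs at most $d+k\le3k2^j$ steps of a single Arnoldi process, and everything else in the cycle is computed from the resulting Hessenberg matrix and basis. In particular, acceptance is decided by a smallest singular value, and step 3 needs no further products. The total number of dense matrix operations is polynomial in $n$.

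**Theorem 4.1.** Let $A$ be any complex $n\times n$ matrix with $\|A\|\le1$ and $n\ge2$. Let $1\le p\le n$ and $0<\varepsilon\le1$. The method uses at most

$$C\left(\frac{\sqrt{p\log n}}\varepsilon+p\log n\,\log^2\frac{2p}\varepsilon\right) \tag{4.3}$$

products with $A$. With probability at least $1-1/n$, it returns a $p$-dimensional subspace $H$ with $V_A(H)\le\varepsilon$.

*Proof:* We may assume that $\varepsilon\ge\sqrt p/n$. We first count the products. By (4.2), a cycle other than the last costs at most $CkJ^2r$, and these cycles together supply fewer than $p$ dimensions. The last cycle costs at most $3k2^{J-1}\le180k/\delta$. Since

$$k/\delta\le k+27000\sqrt{kp}/\varepsilon,\qquad J\le C\log(2p/\varepsilon),$$

the total is bounded by (4.3).

Next, consider one cycle, conditionally on the preceding ones. By Markov's inequality, $\|G\|_F\le n^3$ except with probability $n^{-4}$. In that case,

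$$\|M-A'\|_F\le n^{-2}\le\frac\varepsilon{2\sqrt p}, \tag{4.4}$$

and the spectrum $\Lambda$ of $M$ lies in the interior of $D(0,2)$. By (4.1), we have $\sum\kappa_l^2\le n^{17}$ except with a further probability $n^{-4}$. Let the columns of $S$ be eigenvectors of $M$ of length $n^{-1/2}$. Then

$$\|S\|\le1,\qquad\|S^{-1}\|^2\le n\sum\kappa_l^2\le n^{18}.$$

Thus (2.3) holds with $\kappa=n^9$, provided $C_0$ is large.

Write $Y=SZ$. Each row of $S^{-1}$ has norm at least one, so each coordinate $\zeta_l$ of $Z$ is a complex Gaussian variable of variance at least one. Except with probability $2n^{-5}\le n^{-4}$, we have $\|Y\|\le n^3$ and $|\zeta_l|\ge n^{-3}$ for all $l$. In particular, $\|Z\|\le n^{12}$.

Assume that these events occur, and let $j$ be given by Theorem 3.1. Let $\lambda$ be one of the eigenvalues provided by that theorem, and choose $z\in\mathcal G$ with $|z-\lambda|\le\delta$. The polynomial $q$ of Theorem 3.2 has degree less than $2^{j+1}k$. Hence $X=q(M)Y$ lies in the space $\mathcal K$ of stage $j$. Since $q(\lambda)=1$,

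$$\|X\|\ge n^{-3}/\kappa=n^{-12},$$

while (3.4) gives

$$\|(M-zI)^kX\|\le Cn^{12}\delta^{-2}(220\delta)^k .$$

The ratio of these norms is at most $Cn^{26}(220\delta)^k$, which is at most $\rho^k$ if $C_0$ is large. Thus $z$ is accepted at stage $j$, unless step 2 has already ended.

By maximality, each of these eigenvalues lies within $4\rho+\delta=2001\delta$ of some $z_i$. The discs of radius $3\delta$ about the eigenvalues are disjoint, so a comparison of areas shows that at most $668^2<10^6$ of them belong to any one $z_i$. There are at least $2^j/J^2$ of them, and (4.2) follows. Hence step 2 succeeds.

By Theorem 2.1, step 3 fails with probability at most $n^{-4}$. When it succeeds, Lemma 2.1, (4.4) and the choice of $\delta$ give

$$V_{A'}(H(s))\le27\rho\sqrt{r/k}+\frac\varepsilon{2\sqrt p}\le\varepsilon\sqrt{r/p}. \tag{4.5}$$

Altogether, a cycle fails to achieve (4.5) with probability at most $4n^{-4}\le n^{-2}$, and there are at most $p\le n$ cycles. If none fails, the second part of Lemma 2.1 gives

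$$V_A(H)^2\le\sum\varepsilon^2r/p=\varepsilon^2,$$

where the sum is over the cycles. This proves the theorem.

It is useful to restate this for a fixed number of products.

**Theorem 4.2.** Let $\|A\|\le1$, $m,n\ge2$ and

$$1\le p\le\min\Big\{n,\ \frac{cm}{\log n\,\log^2m}\Big\}.$$

With at most $m$ products, and with probability at least $1-1/n$, the method finds a $p$-dimensional subspace with

$$V_A(H)\le C\sqrt{p\log n}\,/m .$$

*Proof:* Let $C_1\ge2$ be a valid constant in (4.3), and take $\varepsilon=2C_1\sqrt{p\log n}/m$. If $c$ is small, then $\varepsilon\le1$ and $2p/\varepsilon\le m^2$, and each of the two terms in (4.3) contributes at most $m/2$.

## Section 5. Lower Bounds

We now allow any method which makes $m$ products and then returns a $p$-dimensional subspace. It may use random numbers and arbitrary measurable computations, and it may choose each vector after seeing the preceding products.

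The first step is a reduction to block Krylov subspaces. Such a reduction was given for symmetric matrices by Chewi, de Dios Pont, Li, Lu and Narayanan [6]; see also [9]. We include a proof of the form which we need.

**Lemma 5.1.** Let $N=m+p$ and $n>2N$. Let $A=UA_0U^*$, where $A_0$ is fixed and $U$ is a Haar distributed unitary matrix. For any method, $U$ can be constructed jointly with independent standard complex Gaussian vectors $Z_1,\dots,Z_N$ so that the output $H$ satisfies

$$U^*H\subset\operatorname{span}\{A_0^jZ_i:\ 1\le i\le N,\ 0\le j<N\}. \tag{5.1}$$

If $A_0$ is unitary and products with $A^*$ are also allowed, the same holds with $|j|<N$.

*Proof:* Fix the random numbers of the method, and append $p$ products with the vectors of a basis for $H$. Let $Y_1,\dots,Y_N$ be the vectors multiplied, and let $F_l$ be the span of the first $l$ of these and their products.

We reveal $U$ gradually. Suppose that $U^*$ has been revealed on $F_l$. By invariance of Haar measure, the rest of $U^*$ is a uniformly distributed isometry from $F_l^\perp$ onto $(U^*F_l)^\perp$. The vector $Y_{l+1}$ is determined by what has been revealed. If it has a component orthogonal to $F_l$, the image of this component has a uniformly distributed direction in $(U^*F_l)^\perp$. We generate this direction by projecting a new Gaussian vector $Z_{l+1}$. In either case,

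$$U^*Y_{l+1}\in U^*F_l+\operatorname{span}\{Z_{l+1}\}.$$

The vector $A_0U^*Y_{l+1}$ is now known. We reveal its image under $U$, which is $AY_{l+1}$, using independent random numbers. The unrevealed part of $U$ is again uniformly distributed.

By induction, $U^*F_l$ lies in the span of the $A_0^jZ_i$ with $i,j\le l$, and $U^*Y_l$ needs only $j<l$. This proves (5.1). In the unitary case, a product with $A^*$ replaces $A_0$ by $A_0^{-1}$ in one step.

When the eigenvalues have large multiplicities, the subspace in (5.1) can be replaced by a space of polynomials. Let $\Sigma$ be a set of at most $3N^2$ complex numbers, with positive weights $w_t$. Let $\mathcal L$ be the space of functions $q:\Sigma\to\mathbb C^N$, with

$$\|q\|^2=\sum_{t\in\Sigma}w_t\|q(t)\|^2,$$

and let $W$ be multiplication by $t$ in $\mathcal L$.

**Lemma 5.2.** Let $A_0$ be diagonal with spectrum $\Sigma$. Suppose that the multiplicity $n_t$ of each $t$ satisfies $n_t\ge CN$ and $n_0w_t\le n_t\le2n_0w_t$, for some number $n_0$. Put $\Phi q=\sum_iq_i(A_0)Z_i$. With probability at least $0.9$, the map $\Phi$ is one-to-one and

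$$V_W(H_0)\le5\,V_{A_0}(\Phi H_0)$$

for every subspace $H_0$ of $\mathcal L$.

*Proof:* The components of $Z_1,\dots,Z_N$ in the eigenspace of $t$ form an $n_t\times N$ Gaussian matrix. Its singular values lie between $\frac12\sqrt{n_t}$ and $\frac32\sqrt{n_t}$, except with probability $2e^{-cn_t}$ (see [20, Section 4.6]; the proof is the same in the complex case). If $C$ is large, this holds for all $t$ with probability at least $0.9$. The singular values of $\Phi$ then lie in an interval $[\sigma,5\sigma]$ with $\sigma>0$.

Let $X$ be an orthonormal basis for $H_0$. Since $\Phi W=A_0\Phi$,

$$V_W(H_0)=\min_B\|WX-XB\|_F\le\sigma^{-1}\min_B\|A_0\Phi X-\Phi XB\|_F\le5\,V_{A_0}(\Phi H_0).$$

We can now prove the lower bounds. The first uses the trace of a self-commutator, in the manner of Berger and Shaw [3].

**Theorem 5.1.** Let $N=m+p$ and $n\ge CN^3$.

(a) There is a distribution on the normal $n\times n$ matrices of norm at most one such that every method using $m$ products with $A$ has, with probability at least $0.9$,

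$$V_A(H)\ge c\,\frac{\sqrt{p\min\{N,\log n\}}}N .$$

(b) There is a distribution on the unitary $n\times n$ matrices such that every method using a total of $m$ products with $A$ and $A^*$ has, with probability at least $0.9$,

$$V_A(H)\ge c\sqrt p\,/N .$$

*Proof:* (a) Let $L=\min\{N,\lfloor\frac13\log_2n\rfloor\}$ and $\omega=e^{2\pi i/(N+1)}$. Let $\Sigma$ consist of the points $e^{-a/N}\omega^b$, for $0\le a\le L$ and $0\le b\le N$, with weights $\binom La$. The total weight is $2^L(N+1)\le2Nn^{1/3}$. Thus $n_0=\lfloor n/(2^L(N+1))\rfloor$ is at least a large multiple of $N$, and we can choose multiplicities as in Lemma 5.2 whose sum is $n$.

Take $A=UA_0U^*$. By Lemmas 5.1 and 5.2, it is enough to bound $V_W(H_0)$ from below when $H_0$ is a $p$-dimensional space of vector polynomials of degree less than $N$.

The monomials $1,t,\dots,t^N$ are orthogonal on $\Sigma$. The squared norm of $t^j$ is $(N+1)e^{\ell(j)}$, where

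$$\ell(x)=L\log(1+e^{-2x/N}).$$

If $e_j$ denotes the normalized monomial, then $We_j=\beta_je_{j+1}$ for $0\le j<N$, where $\log\beta_j^2=\ell(j+1)-\ell(j)$. On $[0,N]$ we have

$$\ell'\ge-L/N\ge-1,\qquad\ell''(x)=\frac L{N^2}\operatorname{sech}^2\frac xN\ge0.41\,\frac L{N^2}.$$

Hence $\beta_j^2\ge e^{-1}$ and, with the convention $\beta_{-1}=0$,

$$\beta_j^2-\beta_{j-1}^2\ge\frac L{7N^2},\qquad0\le j<N. \tag{5.2}$$

Let $Q$ be the projection onto the vector polynomials of degree less than $N$, and let $P$ be the projection onto $H_0$. Then

$$\begin{aligned}
V_W(H_0)^2&=\|WP\|_F^2-\|PWP\|_F^2\\
&\ge\|WP\|_F^2-\|PWQ\|_F^2\\
&=\operatorname{tr}P\,(QW^*WQ-QWQW^*Q).
\end{aligned}$$

On the range of $Q$, the matrix in parentheses is diagonal, and its entries are the differences in (5.2). Therefore $V_W(H_0)^2\ge pL/(7N^2)$, which proves (a).

(b) Let $\Sigma$ be the set of $(2N+1)$-th roots of unity, with unit weights, and choose the multiplicities as before. Now $W$ is unitary, and the powers $t^j$ with $|j|\le N$ form an orthogonal basis for the scalar functions on $\Sigma$. We may assume that $H_0$ involves only powers with $|j|<N$.

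Define $\Gamma$ on each component by $\Gamma t^j=jt^j$, so that $\|\Gamma\|=N$. Then $W^*\Gamma W-\Gamma$ is the identity on $H_0$. The matrix $WPW^*-P$ has rank at most $2p$, and its squared Frobenius norm is $2p-2\|PWP\|_F^2=2V_W(H_0)^2$. Hence

$$p=\operatorname{tr}\Gamma(WPW^*-P)\le N\sqrt{2p}\,\|WPW^*-P\|_F=2N\sqrt p\;V_W(H_0),$$

which proves (b).

Combining the upper and lower bounds gives our final result.

**Theorem 5.2.** Let $m\ge2$, $n\ge Cm^3$ and $1\le p\le cm/(\log n\log^2m)$. Let $\varepsilon^*$ be the infimum of the numbers $\varepsilon$ with the following property: some method using $m$ products with $A$ returns, for every complex $n\times n$ matrix with $\|A\|\le1$, a $p$-dimensional subspace which satisfies $V_A(H)\le\varepsilon$ with probability at least $1/2$. Then

$$c\,\frac{\sqrt{p\log n}}m\le\varepsilon^*\le C\,\frac{\sqrt{p\log n}}m .$$

If products with $A^*$ are also allowed, the corresponding infimum is still at least $c\sqrt p/m$.

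*Proof:* The upper bound is Theorem 4.2. The hypotheses imply $p\le m$ and $\log n\le m$, so that $N\le2m$ and $\min\{N,\log n\}=\log n$. The lower bounds now follow from Theorem 5.1.

We do not know whether the logarithms in the second term of (4.3) are needed, or whether a spectral norm residual of order $1/m$, apart from logarithms, can be attained for subspaces of the same dimension.

## References

1. J. Banks, A. Kulkarni, S. Mukherjee and N. Srivastava, Gaussian Regularization of the Pseudospectrum and Davies' Conjecture, Comm. Pure Appl. Math. 74 (2021), 2114-2131.

2. C. Beattie, M. Embree and J. Rossi, Convergence of Restarted Krylov Subspaces to Invariant Subspaces, SIAM J. Matrix Anal. Appl. 25 (2004), 1074-1109.

3. C. A. Berger and B. I. Shaw, Selfcommutators of Multicyclic Hyponormal Operators Are Always Trace Class, Bull. Amer. Math. Soc. 79 (1973), 1193-1199.

4. L. Carleson, On the Support of Harmonic Measure for Sets of Cantor Type, Ann. Acad. Sci. Fenn. Ser. A I Math. 10 (1985), 113-123.

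5. C. Chen and J. Urschel, Estimating the Numerical Range with a Krylov Subspace, arXiv:2411.19165.

6. S. Chewi, J. de Dios Pont, J. Li, C. Lu and S. Narayanan, Query Lower Bounds for Log-Concave Sampling, J. ACM 71 (2024).

7. M. J. Cowen and R. G. Douglas, Complex Geometry and Operator Theory, Acta Math. 141 (1978), 187-261.

8. E. B. Davies, Approximate Diagonalization, SIAM J. Matrix Anal. Appl. 29 (2007), 1051-1064.

9. M. Dereziński, E. N. Epperly and R. A. Meyer, The Matrix-Vector Complexity of Ax = b, arXiv:2602.04842.

10. I. Erdelyi, An Iterative Least-Square Algorithm Suitable for Computing Partial Eigensystems, SIAM J. Numer. Anal., Series B, 2 (1965), 421-436.

11. L. Hörmander, An Introduction to Complex Analysis in Several Variables, 3rd ed., North-Holland, 1990.

12. P. W. Jones and T. H. Wolff, Hausdorff Dimension of Harmonic Measures in the Plane, Acta Math. 161 (1988), 131-144.

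13. J. Kuczyński, On the Optimal Solution of Large Eigenpair Problems, J. Complexity 2 (1986), 131-162.

14. A. B. J. Kuijlaars, Which Eigenvalues Are Found by the Lanczos Method?, SIAM J. Matrix Anal. Appl. 22 (2000), 306-321.

15. N. G. Makarov, On the Distortion of Boundary Sets under Conformal Mappings, Proc. London Math. Soc. 51 (1985), 369-384.

16. T. Ransford, Potential Theory in the Complex Plane, Cambridge University Press, 1995.

17. Y. Saad, Variations on Arnoldi's Method for Computing Eigenelements of Large Unsymmetric Matrices, Linear Algebra Appl. 34 (1980), 269-295.

18. R. Shah, N. Srivastava and E. Zeng, Sparse Pseudospectral Shattering, arXiv:2411.19926.

19. J. S. Vandergraft, Generalized Rayleigh Methods with Applications to Finding Eigenvalues of Large Matrices, Technical Report 70-105, Computer Science Center, University of Maryland, 1970.

20. R. Vershynin, High-Dimensional Probability, Cambridge University Press, 2018.
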